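\documentclass[11pt]{article}
\usepackage{amsmath, amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}

\begin{document}
\title{A Short Proof of the Shape Theorem\\ for the Noncentral $\chi^2$ Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The noncentral $\chi^2$ density with $\nu\geq 2$ degrees of freedom is log-concave. For $0<\nu<2$ and noncentrality $\lambda>0$, Yu (2011a) showed that it is first log-convex and then log-concave, and that it turns from decreasing to bi-modal when $\lambda$ passes the root of a Bessel function equation. We give a short proof of the whole classification, including the existence and uniqueness of that root. After $\lambda$ is scaled out, everything follows from one monotone function and the factorization of one quadratic. The only property of Bessel functions that we assume is their defining series.

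{\bf Keywords:} bi-modality; log-concavity; Lommel integral; modified Bessel function; noncentral distribution.

{\bf MSC2020 Classifications:} 60E05; 62E15; 33C10.
\end{abstract}

\section{Introduction}
With fewer than two degrees of freedom, a noncentral $\chi^2$ density is unbounded at the origin. Raising the noncentrality parameter $\lambda$ moves mass to the right, and at a certain point a second mode appears. Yu (2011a) found this point exactly, and so completed the description of the possible shapes for all degrees of freedom $\nu>0$ and all $\lambda\geq 0$.

This note gives a simpler proof of Yu's theorem. For $\lambda>0$ the slope of the log-density at $x$ is $(\lambda u(\lambda x)-1)/2$, where the function $u$ does not involve $\lambda$. Multiplied by a suitable positive weight, $u'$ becomes strictly decreasing. Hence $u$ decreases if $\nu\geq 2$ and has a single peak if $\nu<2$. The location of the peak gives the inflection point of the log-density, and its height is the reciprocal of the critical value of $\lambda$. All four parts of the theorem can then be read from the graph of $u$.

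\section{Definitions}
For $\nu>0$ and $\lambda\geq 0$, the noncentral $\chi^2$ density is
\begin{equation}
\label{dens}
p_{\nu,\lambda}(x)=\frac{e^{-(x+\lambda)/2}}{2}\sum_{k=0}^\infty \frac{(\lambda/2)^k\,(x/2)^{k+\nu/2-1}}{k!\,\Gamma(k+\nu/2)},\quad x>0.
\end{equation}
We write
$$I_\mu(z)=\sum_{k=0}^\infty\frac{(z/2)^{2k+\mu}}{k!\,\Gamma(k+\mu+1)},\qquad r_\mu(z)=\frac{I_\mu(z)}{I_{\mu-1}(z)}$$
for the modified Bessel function of the first kind and the ratio of consecutive orders. Suppressing the dependence on $\nu$, put
\begin{equation}
\label{G}
G(t)=\sum_{k=0}^\infty\frac{(t/4)^{k+\nu/2-1}}{k!\,\Gamma(k+\nu/2)},\qquad u(t)=\frac{2G'(t)}{G(t)},\quad t>0.
\end{equation}
If $\lambda>0$ then $p_{\nu,\lambda}(x)$ is a constant multiple of $e^{-x/2}G(\lambda x)$. Therefore $l=\log p_{\nu,\lambda}$ satisfies
\begin{equation}
\label{slope}
2l'(x)=\lambda u(\lambda x)-1.
\end{equation}

The density is log-concave or log-convex on an interval if $l$ is concave or convex there. When no interval is named, $(0,\infty)$ is meant. A mode is a point of local maximum in $[0,\infty)$, the value at zero being the right-hand limit (possibly infinite). Bi-modal means having exactly two modes.

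\section{Relevant Literature}
Log-concavity for $\nu\geq 2$ goes back to Karlin (1968); see also Finner and Roters (1997). The remainder of Theorem~\ref{main} below, and the equation for the critical value, are due to Yu (2011a). Gaunt and Ouimet (2026) quote that theorem in their study of noncentral gamma sums and differences. We know of no other proof of the full classification.

Yu's proof contains four separate sign analyses: one for the critical value and one for each of parts (ii), (iii) and (iv). It also uses expansions of $r_\mu$ at zero and at infinity, and for part (i) it quotes the monotonicity of $r_\mu(z)/z$. The proof below has one monotonicity argument in place of the four. It needs neither the expansion at infinity nor the quoted result.

Several of its ingredients are old. The Riccati equation (\ref{ric}) and the identities (\ref{ur}) and (\ref{gu}) are rescaled forms of formulas in Yu (2011a). Scaling out the noncentrality is used by Yu (2011b, Lemma 3) to study log-concavity of the noncentral $\chi$ density. Finding the sign of a derivative from the roots of a Riccati quadratic is a standard device for Bessel ratios; see Segura (2021). Our key identity (\ref{W}) is a form of Lommel's integral (Watson 1944, Section 5.11), and Lemma~\ref{lem} for $\nu>2$ is equivalent to the Tur\'an-type inequality of Thiruvenkatachar and Nanjundiah (1951); see Baricz (2012) and the closing remark. All that we use is derived in Section~5.

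\section{Main Results}
We begin with the shape of $u$.

\begin{lemma}
\label{lem}
If $\nu\geq 2$ then $u'<0$ on $(0,\infty)$. If $0<\nu<2$ then there is a point $\tau=\tau_\nu>0$ such that $u'>0$ on $(0,\tau)$ and $u'<0$ on $(\tau,\infty)$.
\end{lemma}

For $0<\nu<2$, Yu (2011a) defines the critical value as the zero of
$$g_\nu(\lambda)=r_{\nu/2}\bigl(\sqrt{\lambda(\lambda+\nu-4)}\bigr)-\frac{\lambda-2}{\sqrt{\lambda(\lambda+\nu-4)}},\quad \lambda>4-\nu.$$
The next result recovers Yu's Lemma 1 and ties this zero to the peak of $u$.

\begin{proposition}
\label{prop}
Let $0<\nu<2$. Then $g_\nu$ has exactly one zero $\lambda_\nu$ in $(4-\nu,\infty)$, and is negative to its left and positive to its right. Moreover,
$$\tau=\lambda_\nu(\lambda_\nu+\nu-4)\quad\text{and}\quad u(\tau)=1/\lambda_\nu.$$
\end{proposition}

As in Yu (2011a), we set $\lambda_2=2$.

\begin{theorem}[Yu 2011a]
\label{main}
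Let $\nu>0$ and $\lambda\geq 0$. Then $p_{\nu,\lambda}$ is
\begin{itemize}
\item[(i)] log-concave if and only if $\nu\geq 2$;
\item[(ii)] strictly log-convex on $(0,\tilde x)$ and strictly log-concave on $(\tilde x,\infty)$, for some $\tilde x\in(0,\infty)$, if and only if $\nu<2$ and $\lambda>0$;
\item[(iii)] decreasing if and only if $\nu\leq 2$ and $\lambda\leq\lambda_\nu$;
\item[(iv)] bi-modal if and only if $\nu<2$ and $\lambda>\lambda_\nu$.
\end{itemize}
\end{theorem}

The proof shows that $\tilde x=\tau/\lambda$, so the critical value also determines the inflection point for every positive $\lambda$.

\begin{corollary}
If $0<\nu<2$ and $\lambda>0$, the unique inflection point of $\log p_{\nu,\lambda}$ is $\tilde x=\lambda_\nu(\lambda_\nu+\nu-4)/\lambda$.
\end{corollary}

\section{Proofs}
We first draw three facts from the series (\ref{G}), whose terms we call $G_0,G_1,\ldots$ Each term is a power of $t$, and
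$$4tG_k''+2(4-\nu)G_k'=\frac{4k(k+\nu/2-1)}{t}\,G_k=G_{k-1},$$
with $G_{-1}=0$. Summing gives $4tG''+2(4-\nu)G'=G$, that is,
\begin{equation}
\label{ric}
2tu'=1-(4-\nu)u-tu^2.
\end{equation}
Next, $G=(\sqrt t/2)^{\nu/2-1}I_{\nu/2-1}(\sqrt t)$ and
$$2tG'-(\nu-2)G=\sum_{k\geq 1}2kG_k=2(\sqrt t/2)^{\nu/2}I_{\nu/2}(\sqrt t),$$
so that
\begin{equation}
\label{ur}
tu(t)=\nu-2+\sqrt t\,r_{\nu/2}(\sqrt t)>\nu-2.
\end{equation}
Finally, $G(t)=t^{\nu/2-1}F(t)$, where $F$ is entire, $F(0)>0$ and $F'(0)/F(0)=1/(2\nu)$. Thus $u=(\nu-2)/t+2F'/F$, and as $t\downarrow 0$,
\begin{equation}
\label{small}
u(t)=\frac{\nu-2}{t}+\frac1\nu+O(t),\qquad u'(t)=\frac{2-\nu}{t^2}+O(1).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem}]
The function $W=t^{3-\nu/2}G^2u'$ has the sign of $u'$. Differentiating (\ref{ric}) gives $tu''+(3-\nu/2+tu)u'=-u^2/2$. Since $(G^2)'=uG^2$, we obtain
\begin{equation}
\label{W}
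W'=t^{2-\nu/2}G^2\bigl[tu''+(3-\nu/2+tu)u'\bigr]=-2t^{2-\nu/2}(G')^2.
\end{equation}
The zeros of $G'$ are isolated, as $G$ is analytic and nonconstant. So $W$ is strictly decreasing. By (\ref{small}),
$$W(t)=t^{\nu/2-1}F(t)^2\bigl(2-\nu+O(t^2)\bigr),\quad t\downarrow 0.$$
If $\nu\geq 2$ then $W(0+)=0$, and hence $W<0$ throughout.

If $\nu<2$ then $W(0+)=\infty$. As $t\to\infty$ we have $G'\geq G_0'+G_2'\to\infty$, so $W\to-\infty$ by (\ref{W}). Hence $W$ has exactly one zero $\tau$, where it passes from positive to negative.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
The map $\lambda\mapsto t=\lambda(\lambda+\nu-4)$ is an increasing bijection from $(4-\nu,\infty)$ onto $(0,\infty)$. With this $t$, formula (\ref{ur}) gives
\begin{equation}
\label{gu}
g_\nu(\lambda)=\frac{tu(t)-(\lambda+\nu-4)}{\sqrt t}=\sqrt t\,\Bigl(u(t)-\frac1\lambda\Bigr),
\end{equation}
while the right side of (\ref{ric}) factors:
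$$2tu'(t)=-\Bigl(u(t)-\frac1\lambda\Bigr)\bigl(\lambda+tu(t)\bigr).$$
By (\ref{ur}), $\lambda+tu(t)>\lambda+\nu-2>0$. Thus $g_\nu(\lambda)$ has the sign of $-u'(t)$. By Lemma~\ref{lem} it is negative, zero or positive according as $t<\tau$, $t=\tau$ or $t>\tau$. At $t=\tau$, (\ref{gu}) gives $u(\tau)=1/\lambda_\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We find the shape in each of three exhaustive cases, which proves both directions of every part.

Suppose $\lambda=0$. Then $2l'(x)=(\nu-2)/x-1$ by (\ref{dens}). The density has one mode, and it is decreasing exactly when $\nu\leq 2$. It is log-concave if $\nu\geq 2$, and strictly log-convex on all of $(0,\infty)$ if $\nu<2$.

Suppose $\lambda>0$ and $\nu\geq 2$. By (\ref{slope}) and Lemma~\ref{lem}, $l''<0$. The density is strictly log-concave, which excludes the shapes in (ii) and (iv). It is decreasing exactly when $\lambda u(0+)\leq 1$. By (\ref{small}), $u(0+)$ is $\infty$ for $\nu>2$ and $1/2$ for $\nu=2$, so the condition is that $\nu=2$ and $\lambda\leq 2$.

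Suppose $\lambda>0$ and $\nu<2$, and put $\tilde x=\tau/\lambda$. By (\ref{slope}) and Lemma~\ref{lem}, $l''>0$ on $(0,\tilde x)$ and $l''<0$ on $(\tilde x,\infty)$. This is the shape in (ii), and it excludes log-concavity. By Proposition~\ref{prop}, the maximum of $l'$ is
$$l'(\tilde x)=\frac12\Bigl(\frac{\lambda}{\lambda_\nu}-1\Bigr).$$
If $\lambda\leq\lambda_\nu$ then $l'<0$ except possibly at $\tilde x$, so the density is strictly decreasing and its only mode is zero. If $\lambda>\lambda_\nu$ then $l'(\tilde x)>0$. But $l'$ takes negative values to the left of $\tilde x$, by (\ref{small}), and also to the right, because the density is integrable. Being strictly monotone on each side, $l'$ has exactly two zeros and the sign pattern $(-,+,-)$. The density is then not decreasing, and has exactly two modes: one at zero and one in $(\tilde x,\infty)$.
\end{proof}

{\bf Remark.} In Bessel notation, with $z=\sqrt t$ and $\mu=\nu/2-2$, we have $W=-2^{1-\nu}z^2\Delta_\mu(z)$, where $\Delta_\mu=I_\mu^2-I_{\mu-1}I_{\mu+1}$. Identity (\ref{W}) is then Lommel's formula $(z^2\Delta_\mu)'=2zI_\mu^2$. For $\nu>2$ the conclusion $W<0$ is the classical inequality $\Delta_\mu>0$, $\mu>-1$. The range $0<\nu<2$ corresponds to $-2<\mu<-1$. There $\Delta_\mu$ changes sign exactly once, at $z=\sqrt{\lambda_\nu(\lambda_\nu+\nu-4)}$.

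\end{document}
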